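# A short proof of undermodelling detection in Sign-Perturbed-Sums system identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** UD-SPS is a version of the Sign-Perturbed Sums (SPS) method that reports an inadequate model class by returning an empty confidence region. Carè, Campi, Csáji and Weyer proved that, for deterministic regressors and under excitation, convergence, growth and detectability conditions, the region is almost surely empty from some sample size on. We give a short, self-contained proof under the same conditions. Each comparison made by the algorithm is encoded in a matrix that does not depend on the candidate parameter, and detectability says exactly that the limit of this matrix is positive definite. The proof needs no least squares estimate, no consistency theorem and no martingale convergence theorem.

**Keywords:** System identification; Confidence regions; Undermodelling; Sign-Perturbed Sums

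## 1. Introduction

A confidence region for the parameters of a system is meaningful only if the model class can describe that system. The *Sign-Perturbed Sums* (SPS) method [1] gives regions with an exact coverage probability for finite samples, provided that the model class is correct and the noise is independent and symmetric. When the model order is too low, the SPS regions can still contract to a point, so the user receives no indication of the error.

Carè, Campi, Csáji and Weyer [2] addressed this problem with UD-SPS (SPS with Undermodelling Detection), which also correlates the prediction errors with some inputs that the model leaves out. Their main result, [2, Theorem 5], concerns deterministic, persistently exciting regressors and data with convergent correlations and moderate growth. It states that, under a detectability condition, the UD-SPS region is almost surely empty for all large sample sizes.

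### 1.1. Aim and structure of the paper

The proof in [2] views the UD-SPS region as a slice of an SPS region in a larger space, and shows that the larger region contracts to a point outside the slice. We prove the same theorem directly, from two observations:

- if the output is treated as one more column of the regressor, each perturbed sum is generated by a single sign-weighted average of matrices, and this average tends to zero;
- the unperturbed average has a limit, and detectability means that this limit has full column rank.

Section 1.2 discusses earlier work, and Section 2 recalls the algorithm. Section 3 proves the detection theorem. Its only probabilistic ingredient is proved from first principles in the Appendix. Section 4, which is not needed for detection, derives the other two asymptotic theorems of [2] from the same matrix limit. Section 5 concludes.

### 1.2. Related literature

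UD-SPS was announced in [3] and analysed in [2], which contains the only earlier proof of the detection theorem known to us. The principle that random signs average out the perturbed sums while the reference sum persists comes from the work on SPS consistency [4,5], and we rely on it too. In [2], as in the consistency proof for permuted residuals [6], it is made uniform in the parameter by balancing a lower estimate of the reference sum against upper estimates of the others. That step disappears here.

The quadratic form that we use is familiar. It serves to compute UD-SPS regions and to test their emptiness in [2, Section 5], and its SPS counterpart is used to bound the size of the regions in [7]. In econometrics, Anderson–Rubin confidence sets [8] are likewise quadrics [9], and they can be empty when overidentifying restrictions conflict with the data [10]. Our contribution is to obtain the detection theorem by taking the limit of the whole matrix of the form, including its constant term.

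The lemma in the Appendix is a case of the classical strong law of large numbers, and its proof follows the method of Hájek and Rényi [11] and Chow [12].

## 2. The UD-SPS algorithm

### 2.1. The set-up

The outputs $\{Y_t\}$ are real random variables, with no assumption on their mutual dependence. The user predicts $Y_t$ by $\varphi_t^T\theta$, where $\varphi_t,\theta\in\mathbb R^d$, and chooses extra regressors $\psi_t\in\mathbb R^s$. In a finite impulse response model, $\varphi_t$ contains the last $d$ inputs and $\psi_t$ the $s$ inputs before those. As in [2], both sequences are deterministic. Let

$$
\varphi'_t\triangleq\begin{bmatrix}\varphi_t\\ \psi_t\end{bmatrix},\qquad R'_n\triangleq\frac1n\sum_{t=1}^n\varphi'_t\varphi_t'^{\,T}.
$$

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $A\succ0$ when $A$ is symmetric and positive definite.

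### 2.2. Review of the construction

Fix integers $m>q>0$. Let $\alpha_{i,t}$, for $i=1,\dots,m-1$ and $t\ge1$, be i.i.d. random signs, equal to $\pm1$ with probability $1/2$ each and independent of $\{Y_t\}$. As in the analysis of [2], the same signs are kept as the sample grows. With $\alpha_{0,t}\triangleq1$, define

$$
Q_i(\theta)\triangleq (R'_n)^{-\frac12}\,\frac1n\sum_{t=1}^n\alpha_{i,t}\,\varphi'_t\,(Y_t-\varphi_t^T\theta),\qquad i=0,\dots,m-1. \tag{1}
$$

The assumptions below make $R'_n$ invertible for large $n$, and only such $n$ matter.

The region $\widehat\Theta_n^{\rm UD}$ consists of those $\theta$ for which $\|Q_0(\theta)\|^2$ is among the $m-q$ smallest of the $m$ values $\|Q_i(\theta)\|^2$, with ties broken at random. We use only the following consequence:

$$
\|Q_0(\theta)\|^2>\|Q_i(\theta)\|^2\ \text{ for all } i\ge1\quad\Longrightarrow\quad\theta\notin\widehat\Theta_n^{\rm UD}. \tag{2}
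$$

For $s=0$, the construction is standard SPS.

## 3. UD-SPS in the presence of undermodelling

### 3.1. The idea behind the proof

The prediction error is an affine function of $\theta$, so it is a linear function of $x=[-\theta^T\ \ 1]^T$. Hence $\|Q_0(\theta)\|^2-\|Q_i(\theta)\|^2$ is a quadratic form in $x$. Since $x$ is never zero, positive definiteness of these forms excludes every $\theta$ at once. Positive definiteness survives small perturbations, so it can be checked in the limit.

### 3.2. The detection theorem

The following is Theorem 5 of [2], with its hypotheses written out.

**Theorem 1** (*Undermodelling Detection*). *Suppose that there are a matrix $\bar R'\succ0$ and a vector $\bar Y_{\varphi'}$ with*

$$
\lim_{n\to\infty}R'_n=\bar R', \tag{3}
$$

$$
\lim_{n\to\infty}\frac1n\sum_{t=1}^n\varphi'_tY_t=\bar Y_{\varphi'}\quad\text{w.p.1}, \tag{4}
$$

*and that*

$$
\sum_{t=1}^\infty\frac{\|\varphi'_t\|^4}{t^2}<\infty, \tag{5}
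$$

$$
\sum_{t=1}^\infty\frac{\mathbb E[Y_t^2]^2}{t^2}<\infty. \tag{6}
$$

*Write $(\bar R')^{-1}\bar Y_{\varphi'}=[a^T\ \ b^T]^T$ with $a\in\mathbb R^d$ and $b\in\mathbb R^s$. If the detectability condition $b\neq0$ holds, then*

$$
\Pr\left[\bigcup_{\bar n=1}^\infty\bigcap_{n=\bar n}^\infty\{\widehat\Theta_n^{\rm UD}=\emptyset\}\right]=1 .
$$

**Proof.** Define

$$
X_t\triangleq\varphi'_t\,[\varphi_t^T\ \ Y_t],\qquad M_{i,n}\triangleq\frac1n\sum_{t=1}^n\alpha_{i,t}X_t,\qquad x\triangleq\begin{bmatrix}-\theta\\1\end{bmatrix}.
$$

By (1), $Q_i(\theta)=(R'_n)^{-\frac12}M_{i,n}x$. Therefore

$$
\|Q_0(\theta)\|^2-\|Q_i(\theta)\|^2=x^TD_{i,n}x, \tag{7}
$$

where $D_{i,n}\triangleq M_{0,n}^T(R'_n)^{-1}M_{0,n}-M_{i,n}^T(R'_n)^{-1}M_{i,n}$ does not depend on $\theta$.

The first $d$ columns of $M_{0,n}$ are those of $R'_n$, and its last column is the average in (4). Thus, w.p.1,

$$
M_{0,n}\to\bar R'K,\qquad K\triangleq\begin{bmatrix}I_d&a\\0&b\end{bmatrix}.
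$$

Moreover,

$$
\mathbb E\|X_t\|^2=\|\varphi'_t\|^2\big(\|\varphi_t\|^2+\mathbb E[Y_t^2]\big)\le2\|\varphi'_t\|^4+\mathbb E[Y_t^2]^2 ,
$$

so (5), (6) and Lemma 1 in the Appendix give $M_{i,n}\to0$ w.p.1 for $i\ge1$. Hence, w.p.1,

$$
D_{i,n}\to K^T\bar R'K,\qquad i=1,\dots,m-1. \tag{8}
$$

Since $b\ne0$, the columns of $K$ are linearly independent, and $K^T\bar R'K\succ0$. So, w.p.1, all $m-1$ matrices $D_{i,n}$ are positive definite for all large $n$. For such $n$, (7) is positive for every $\theta$ and every $i\geq1$, and the region is empty by (2). □

**Remark 1** (*Comparison with the Earlier Proof*). The table shows what replaces each part of the argument in [2], which runs through Theorem 2, Fact 1 and Theorem 5 of that paper.

| Task | In [2] | Here |
|---|---|---|
| Perturbed sums vanish | Kolmogorov's strong law for the regressor terms; Doob's convergence theorem and Kronecker's lemma for the output terms | Lemma 1, applied once and proved without these results |
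| Uniformity in $\theta$ | Upper and lower estimates around the limit of the least squares estimate, with a choice of tolerances | No separate step, since $D_{i,n}$ does not depend on $\theta$ |
| Emptiness | An auxiliary region in $\mathbb R^{d+s}$ contracts to a point outside $\mathbb R^d\times\{0\}^s$ | $K$ has full column rank |

## 4. Contraction of the SPS and UD-SPS regions

The limit (8) was derived without the condition $b\ne0$. It therefore also locates the region when detection is not guaranteed. We compare the form (7) with the form that defines a ball, as in the elementary direction of the S-procedure [13, Appendix B]. Let $B_\varepsilon(a)\triangleq\{\theta:\|\theta-a\|\le\varepsilon\}$.

**Theorem 2** (*Contraction*). *Let $s\ge0$, assume (3)–(6), and define $a$ as in Theorem 1. For every $\varepsilon>0$, w.p.1, $\widehat\Theta_n^{\rm UD}\subseteq B_\varepsilon(a)$ for all large $n$.*

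**Proof.** Let $2\lambda>0$ be the smallest eigenvalue of $\bar R'$. Let $C$ be the symmetric matrix of the quadratic form $\lambda(\|u+ra\|^2-\varepsilon^2r^2)$ in $(u,r)\in\mathbb R^d\times\mathbb R$. The form of $K^T\bar R'K-C$ is at least $\lambda(\|u+ra\|^2+\varepsilon^2r^2)$, so this matrix is positive definite. By (8), w.p.1, $D_{i,n}-C\succ0$ for all $i\ge1$ and all large $n$. Taking $(u,r)=(-\theta,1)$ and using (7), we get

$$
\|Q_0(\theta)\|^2-\|Q_i(\theta)\|^2>\lambda\big(\|\theta-a\|^2-\varepsilon^2\big).
$$

By (2), every $\theta\notin B_\varepsilon(a)$ is excluded. □

For $s=0$, the least squares estimate $(R'_n)^{-1}\frac1n\sum_{t=1}^n\varphi_tY_t$ tends to $a$ w.p.1 by (3) and (4), and we recover [2, Theorem 2]. For a correctly specified model we recover [2, Theorem 4], as follows.

**Corollary 1** (*Strong Consistency*). *Let $Y_t=\varphi_t^T\theta^*+N_t$, where the $N_t$ are independent, symmetric about zero, and satisfy $\sum_t\mathbb E[N_t^2]^2/t^2<\infty$. Assume (3) and (5). For every $\varepsilon>0$, w.p.1, $\widehat\Theta_n^{\rm UD}\subseteq B_\varepsilon(\theta^*)$ for all large $n$.*

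**Proof.** Condition (6) holds because $\mathbb E[Y_t^2]^2\le2\|\theta^*\|^4\|\varphi_t\|^4+2\mathbb E[N_t^2]^2$. Lemma 1 applies to the vectors $\varphi'_tN_t$, since $\mathbb E\|\varphi'_tN_t\|^2\le\|\varphi'_t\|^4+\mathbb E[N_t^2]^2$. The sequences $\{N_t\}$ and $\{\alpha_{1,t}N_t\}$ have the same law, so $\frac1n\sum_{t=1}^n\varphi'_tN_t\to0$ w.p.1. Thus (4) holds with $a=\theta^*$ and $b=0$, and Theorem 2 applies. □

## 5. Conclusions and future work

The three asymptotic theorems of [2] follow, under their original hypotheses, from the matrix limit (8). Detection is the most immediate of them, because the detectability condition is the positive definiteness of that limit.

Inequality (10) below is non-asymptotic. A natural next step is to combine it with convergence rates in (3) and (4), for specific classes of systems, to bound the amount of data needed for detection.

## Appendix. A useful result

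**Lemma 1** (*Strong Law for Random Signs*). *Let $\{X_t\}$ be random matrices of a fixed size with $\sum_t\mathbb E\|X_t\|^2/t^2<\infty$. Let $\{\alpha_t\}$ be i.i.d. random signs independent of $\{X_t\}$. Then $T_n\triangleq\frac1n\sum_{t=1}^n\alpha_tX_t\to0$ w.p.1.*

**Proof.** Taking squared norms in $T_n=\frac{n-1}{n}T_{n-1}+\frac1n\alpha_nX_n$ gives

$$
\|T_n\|^2\le\|T_{n-1}\|^2+\frac{\|X_n\|^2}{n^2}+\alpha_n\xi_n, \tag{9}
$$

where $\xi_n\triangleq\frac{2(n-1)}{n^2}\operatorname{tr}(T_{n-1}^TX_n)$ is integrable.

Fix $\varepsilon>0$ and integers $1\le k<\ell$. Let $\tau$ be the first $n\in\{k,\dots,\ell\}$ with $\|T_n\|>\varepsilon$, or $\tau=\ell$ if there is none. Sum (9) over $k<n\le\tau$ and take expectations. Both $\xi_n$ and the event $\{n\le\tau\}$ are determined by $\{X_t\}$ and $\alpha_1,\dots,\alpha_{n-1}$, so each term $\alpha_n\xi_n\mathbf 1\{n\le\tau\}$ has zero mean. Also, $\mathbb E\|T_k\|^2=k^{-2}\sum_{t\le k}\mathbb E\|X_t\|^2$, because the cross terms have zero mean. By Markov's inequality,

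$$
\varepsilon^2\Pr\Big\{\max_{k\le n\le\ell}\|T_n\|>\varepsilon\Big\}\le\mathbb E\|T_\tau\|^2\le\sum_{t=1}^\infty\frac{\mathbb E\|X_t\|^2}{\max(t,k)^2}. \tag{10}
$$

The last sum does not depend on $\ell$, and it tends to zero as $k\to\infty$ by dominated convergence. Letting $\ell\to\infty$ and then $k\to\infty$ gives $\Pr\{\limsup_n\|T_n\|>\varepsilon\}=0$ for every $\varepsilon>0$. □

**Remark 2.** A reader who takes Kolmogorov's strong law as known, as [2] does, can skip this proof. That law states that averages of independent zero-mean variables with variances $\sigma_t^2$ tend to zero w.p.1 if $\sum_t\sigma_t^2/t^2<\infty$. Here $\sum_t\|X_t\|^2/t^2<\infty$ w.p.1, so it applies entrywise after conditioning on $\{X_t\}$. Conditioning on the data in this way was used for SPS in [5, Appendix B].
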